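# An adaptive two-sample test based on all sums of powers

Claude

*Autonomous unpublished manuscript*

## Summary

The adaptive sum-of-powers test for the equality of two $p$-dimensional means takes the smallest $p$-value over a set of power indices. The null theory of Xu et al. (2016) requires this set to be fixed and finite. We remove that restriction. We assume that the coordinates are strongly mixing at a stretched exponential rate, have exponential tails and correlations bounded away from $\pm1$, and are standardized by their true variances. We also assume nondegenerate power sums, comparable group sizes with total $n$, $\log n=O(\log p)$ and $\log p=o(n^{1/3})$. Then the smallest exact $p$-values over all even powers and over all odd powers, multiplied by $\{\log p\,\log\log p/(2\pi)\}^{1/2}$, converge to independent standard exponential variables, which are independent of the limit of the supremum statistic. This covers the powers for which the normal approximation fails. The resulting test attains the Ingster–Donoho–Jin sparse detection boundary. It misses part of that boundary if the powers are limited to $o(\log p)$.

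*Some key words:* Asymptotic independence; Darling–Erdős theorem; Detection boundary; Strong mixing; Sum-of-powers test.

## 1. Introduction

A high-dimensional comparison of two means must pool evidence over many coordinates, and the best way to pool depends on how many of them differ. Xu et al. (2016) used the sum $L(\gamma)$ of the $\gamma$th powers of the sample mean differences, together with a supremum statistic $L(\infty)$, and combined several values of $\gamma$ through the smallest $p$-value. Their Theorem 1 states that a fixed finite collection of the $L(\gamma)$ is asymptotically normal, that $L(\infty)$ has an extreme value limit, and that the two limits are independent. The user must therefore choose a largest finite power, and they suggest a value near six.

In this paper we find the null limit when no such choice is made. Our main result, Theorem 1, allows the largest power $m$ to diverge at any rate or to be infinite. It holds for variance-standardized coordinates and exact marginal $p$-values, under the covariance, mixing and moment conditions of §3·2. The even powers then behave like $\{m_*\log m_*/(2\pi)\}^{1/2}$ independent tests, where $m_*=\min(m,\log p)$, and so do the odd powers. The two families and the supremum statistic are asymptotically independent. The limit does not involve the covariance matrix, and the cost of adding powers stops growing at $\log p$.

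The proof has three parts. The first is a normal approximation for powers up to nearly $\log p$, which contains the theorem of Xu et al. under weaker assumptions. The second is an extreme value analysis of the approximating normal sequence. The third is a uniform bound for the infinitely many remaining $p$-values, for which normal approximation is not available.

The larger set of powers also improves detection. Under the same conditions, Theorem 2 shows that the test using all powers is consistent above the sparse detection boundary of Ingster (1997) and Donoho & Jin (2004). With powers of order $o(\log p)$, it has trivial power in a region above that boundary.

Like the theorem that they extend, our results use the true variances and null moments, and Theorem 1 also uses the null distribution of each statistic. We do not study their estimation or the finite-sample accuracy of the limit.

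## 2. Some existing tests and limit theorems

Let $\{X_{1i}\}_{i=1}^{n_1}$ and $\{X_{2i}\}_{i=1}^{n_2}$ be independent random samples in $\mathbb R^p$ with means $\mu_1$ and $\mu_2$, and put $n=n_1+n_2$. The covariance matrices may differ. We test $H_0:\mu_1=\mu_2$.

Sum-of-powers tests originate in Pan et al. (2014). For fixed powers, the joint limit of Xu et al. (2016), whose independence statement goes back to Hsing (1995), has been extended in several ways. He et al. (2021) and Zhang et al. (2025) used $U$-statistics. Feng et al. (2024) treated the sum of squares and the maximum of normal variables without mixing. Zhao, Ma & Feng (2026) and Zhao, Zhang & Feng (2026) treated finitely many even powers of studentized statistics.

Two lines of work allow growing orders. Kock & Preinerstorfer (2023, 2024) combined a growing number of norms and characterized the alternatives against which such tests are consistent. Shu & Zhu (2027) justified a joint bootstrap for a maximum and $U$-statistics of orders up to a multiple of $\log n/\log\log n$. They allow strong dependence and estimated scales, which we do not. To our knowledge, no limit law has been given for the smallest $p$-value over all powers.

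For one growing power of independent, identically distributed variables, the passage from normal to stable to extreme value limits is known (Schlather, 2001; Ben Arous et al., 2005; Janßen, 2010). The threshold $\log p$ below is the analogue of the one found there. Our limit law is of the type introduced by Darling & Erdős (1956). Its closest relative is the law of the likelihood ratio statistic for a normal mixture (Hartigan, 1985; Bickel & Chernoff, 1993; Liu & Shao, 2004). That problem leads to the stationary normal process with covariance $\exp(-t^2/2)$, and we borrow the idea of reducing to this process.

## 3. Main results

### 3·1. Test statistics

Write $\lambda=\log p$, $D_j=\bar X_1^{(j)}-\bar X_2^{(j)}$ and $v_j=\operatorname{var}(D_j)$. Define
$$
L(\gamma)=\sum_{j=1}^pD_j^\gamma\quad(\gamma=1,2,\ldots),\qquad M=\max_{j\le p}D_j^2/v_j-2\lambda+\log\lambda .
$$
Thus $M$ is the normalized supremum statistic. Null quantities refer to the law of the centred observations. Let $\mu(\gamma)$ and $\sigma^2(\gamma)$ be the null mean and variance of $L(\gamma)$. Put $T(\gamma)=\{L(\gamma)-\mu(\gamma)\}/\sigma(\gamma)$, and let $\rho_{st}$ be the null correlation of $L(s)$ and $L(t)$.

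Let $H_\gamma^+(t)$ and $H_\gamma^-(t)$ be the null probabilities of $L(\gamma)\ge t$ and $L(\gamma)\le t$. The exact $p$-values are
$$
P_\gamma=H_\gamma^+\{L(\gamma)\}\quad(\gamma\text{ even}),\qquad
P_\gamma=\min\big[1,\,2H_\gamma^+\{L(\gamma)\},\,2H_\gamma^-\{L(\gamma)\}\big]\quad(\gamma\text{ odd}).
$$
For a largest power $m=m_n\in\{2,3,\ldots,\infty\}$, let $T_{\rm E}$ and $T_{\rm O}$ be the infima of $P_\gamma$ over the even and the odd integers $\gamma\le m$.

### 3·2. Asymptotic theory

Limits are taken as $n\to\infty$. The constants $B\ge1$ and $\eta,\nu\in(0,1]$ do not depend on $n$.

*Condition* 1 (Covariance assumption). For $i\ne j$, $v_i/v_j\le B$ and $|\operatorname{corr}(D_i,D_j)|\le1-\eta$. For each fixed $\gamma$, $\liminf\sigma^2(\gamma)/\sum_jv_j^\gamma>0$.

*Condition* 2 (Mixing assumption). For $k=1,2$, the strong mixing coefficients of the sequence $X_{k1}^{(1)},\ldots,X_{k1}^{(p)}$ are at most $\alpha(s)=B\exp(-s^\nu/B)$.

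*Condition* 3 (Moment assumption). We have $n_1\asymp n_2$, $\log n=O(\log p)$, $\log p=o(n^{1/3})$, and, for all $j$ and $k$,
$$E\exp\big[|X_{k1}^{(j)}-\mu_k^{(j)}|/\{B(nv_j)^{1/2}\}\big]\le2 .$$

*Condition* 4 (Common scale). The variances $v_1,\ldots,v_p$ are equal.

*Remark* 1. In the setting $p\gg n$ of Xu et al. (2016), their assumptions imply Conditions 1–3. They require bounded eigenvalues, sub-Gaussian coordinates, $\log p=o(n^{1/4})$, and exponential mixing of the whole data array uniformly in $n$. Condition 2 concerns one observation only. The last part of Condition 1 is their nondegeneracy assumption, and in Proposition 2 it is needed only for the powers retained. Condition 4 holds after dividing coordinate $j$ by $v_j^{1/2}$, which turns $L(\gamma)$ into their weighted statistic $W(\gamma)$, up to a constant factor.

Let $Z_0$ be standard normal and $b_q=E|Z_0|^q$. Write $\bar\Phi=1-\Phi$ and $\Lambda(x)=\exp(-\pi^{-1/2}e^{-x/2})$. We use $c$ and $C$ for positive constants that may change between appearances.

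**Proposition 1.** *Suppose that $H_0$ and Conditions 1–3 hold.*

(i) *For fixed $K$, uniformly in $\gamma\le K\lambda$, $\sigma^2(\gamma)=\{1+o(1)+O(e^{-c\gamma})\}\,b_{2\gamma}\sum_jv_j^\gamma$.*

(ii) *Suppose also that Condition 4 holds, $m\to\infty$ and $m\le\lambda$. Uniformly over distinct $s,t\in[m^{1/2},m]$, with $d=|s^{1/2}-t^{1/2}|$,*
$$|\rho_{st}|\le C\exp(-d^2/4)+C\exp(-cm^{1/2}).$$
*Moreover, $\rho_{st}=o(1)$ if $s+t$ is odd, and $\rho_{st}=\exp[-\{1+o(1)\}d^2/2]$ if $s+t$ is even and $d\le\log m$.*

For finite $m$, let $T=\{T(1),\ldots,T(m)\}$, and let $G$ be centred normal with covariance matrix $(\rho_{st})$. Let $\mathcal F$ be the class of functions $\mathbb R^m\to[-1,1]$ with Lipschitz constant at most one in the supremum norm. Put $p_\gamma=\sum_j(v_j/\max_iv_i)^\gamma$.

**Proposition 2.** *Suppose that $H_0$ and Conditions 1–3 hold. If $(\log p_m)^{1/2}-m^{1/2}\to\infty$, then for every $x\in(-\infty,\infty]$,*
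$$
\sup_{f\in\mathcal F}\big|E\{f(T)I(M\le x)\}-E\{f(G)\}\Lambda(x)\big|\to0. \tag{1}
$$
*Under Condition 4, (1) holds for all such $x$ if and only if $(\lambda-m)/\lambda^{1/2}\to+\infty$.*

Since $p_m\ge pB^{-m}$, the case of fixed $m$ gives Theorem 1 of Xu et al. (2016). Proposition 2 also shows that their normal limit cannot be extended to all powers. The next theorem, our main result, has no upper restriction on $m$.

**Theorem 1.** *Suppose that $H_0$ and Conditions 1–4 hold. Let $m\to\infty$ at any rate, or let $m=\infty$. Put*
$$m_*=\min(m,\log p),\qquad N=\{m_*\log m_*/(2\pi)\}^{1/2}.$$
*Then, for all $y_1,y_2>0$ and $x\in(-\infty,\infty]$,*
$$
\operatorname{pr}(NT_{\rm E}>y_1,\ NT_{\rm O}>y_2,\ M\le x)\to e^{-y_1}e^{-y_2}\Lambda(x). \tag{2}
$$
*In particular, $(2\pi^{-1}\log p\,\log\log p)^{1/2}\inf_{\gamma\ge1}P_\gamma$ converges to a standard exponential variable, asymptotically independently of $M$.*

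*If $m\le\lambda-\lambda^{1/2}(\log\lambda)^{1/4}$, then (2) also holds with $P_\gamma$ replaced by $\bar\Phi\{T(\gamma)\}$ for even $\gamma$ and by $2\bar\Phi\{|T(\gamma)|\}$ for odd $\gamma$.*

The three-way combination of Xu et al. therefore carries over in closed form. Define
$$
p_{\min}=\min\{1-e^{-NT_{\rm E}},\ 1-e^{-NT_{\rm O}},\ 1-\Lambda(M)\},\qquad p_{\rm aSPU}=1-(1-p_{\min})^3. \tag{3}
$$
By Theorem 1, rejecting when $p_{\rm aSPU}\le\alpha_0$ gives asymptotic level $\alpha_0\in(0,1)$. No multivariate normal integral or correlation $\rho_{st}$ is needed.

### 3·3. Asymptotic power analysis

Let $\theta_j=(\mu_1^{(j)}-\mu_2^{(j)})/v_j^{1/2}$. For $\beta\in(1/2,1)$, call an alternative $\beta$-sparse if $\theta_j=0$ outside a set $\mathcal S$ of size $\lfloor p^{1-\beta}\rfloor$. The positions and signs of the signals are arbitrary. Put
$$
r_\infty(\beta)=\{1-(1-\beta)^{1/2}\}^2,\qquad
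r_*(\beta)=\begin{cases}\beta-1/2,&\beta\le3/4,\\ r_\infty(\beta),&\beta>3/4.\end{cases}
$$

**Theorem 2.** *Suppose that Conditions 1–4 hold, and consider the test (3) at level $\alpha_0$, with exact $p$-values and $m$ as in Theorem 1. Let $r>0$ and $\beta\in(1/2,1)$ be fixed.*

(i) *If $m\ge\log p$, the power tends to one under $\beta$-sparse alternatives with $|\theta_j|\ge(2r\log p)^{1/2}$ on $\mathcal S$ and $r>r_*(\beta)$.*

(ii) *If $m=o(\log p)$, the power tends to $\alpha_0$ under $\beta$-sparse alternatives with $|\theta_j|=(2r\log p)^{1/2}$ on $\mathcal S$ and $r<r_\infty(\beta)$.*

(iii) *The power tends to one whenever $\sum_j\theta_j^2/(p\log m_*)^{1/2}\to\infty$.*

For $\beta<3/4$ we have $r_*(\beta)<r_\infty(\beta)$, so powers of order $\log p$ are needed to reach the boundary $r_*$. Part (iii) shows that using all powers costs at most a factor $(\log\log p)^{1/2}$ in $\sum_j\theta_j^2$, relative to the rate $p^{1/2}$ of the sum-of-squares test.

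*Remark* 2. For independent normal coordinates and randomly placed signals, no test has nontrivial asymptotic power below $r_*$ (Ingster, 1997; Donoho & Jin, 2004). Higher criticism and related thresholding tests attain this boundary (Donoho & Jin, 2004; Zhong et al., 2013). Xu et al. (2016, Remark 7) noted that thresholding may outperform the supremum component of their test. Part (i) shows that the sum-of-powers family reaches the same boundary. For correlated data, transformations can lower the boundary (Hall & Jin, 2010); we do not use them.

## Appendix

### A·1. Preliminary estimates

All statements concern large $n$ and are uniform in the coordinate indices. The constant $K$ is arbitrary and fixed.

Put $Z_j=(D_j-ED_j)/v_j^{1/2}$ and $r_{ij}=E(Z_iZ_j)$. Then $Z_j=\sum_{k=1}^n\zeta_{kj}$, where the rows $(\zeta_{kj})_{j\le p}$ are independent and centred, and $E\exp(cn^{1/2}|\zeta_{kj}|)\le2$. Since $\lambda^3=o(n)$, Taylor expansion gives, for $|a|,|b|\le K\lambda^{1/2}$,
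$$
E\exp(aZ_i+bZ_j)=\{1+o(1)\}\exp\{(a^2+b^2)/2+abr_{ij}\}. \tag{A1}
$$

We use Cramér's theorem in the following form (Chen et al., 2013, §4). For independent centred $\zeta_k$ with total variance one and $z\ge0$,
$$\operatorname{pr}\Big(\sum\zeta_k\ge z\Big)\Big/\bar\Phi(z)=1+O\{(1+z^3)\varrho\, e^{4z^3\varrho}\},\qquad \varrho=\sum E(|\zeta_k|^3e^{z|\zeta_k|})<\infty .$$
Here $\varrho=O(n^{-1/2})$, so
$$
\operatorname{pr}(\pm Z_j>z)=\{1+o(1)\}\bar\Phi(z)\qquad(0\le z\le K\lambda^{1/2}). \tag{A2}
$$

Let $z_0=(2\lambda)^{1/2}$. For $i\ne j$ and $0\le z\le z_0$, (A1) and Markov's inequality give $\operatorname{pr}(|Z_i|+|Z_j|>2z)\le C\exp\{-z^2/(2-\eta)\}$. Hence, for some $\epsilon_0>0$,
$$
\operatorname{pr}\{\min(|Z_i|,|Z_j|)>(1-\epsilon_0)z_0\}\le p^{-1-c}\qquad(i\ne j). \tag{A3}
$$

Stirling's formula gives $b_q\sim2^{1/2}(q/e)^{q/2}$. Using $x\le e^{x-1}$, we obtain, for real $q\ge1$,
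$$
|z|^q/b_q\le C\exp(q^{1/2}|z|-q/2)=C\exp\{z^2/2-(|z|-q^{1/2})^2/2\}. \tag{A4}
$$
By (A1), for $1\le q\le K\lambda$ and $0\le\omega\le K\lambda^{1/2}$,
$$
E\big[|Z_j|^q\exp\{\omega(|Z_j|-q^{1/2}-\omega)\}\big]\le Cb_qe^{-\omega^2/2}. \tag{A5}
$$
Integrate (A2) by parts up to a large multiple of $\lambda^{1/2}$, and use (A5) beyond that point. This gives, uniformly in $1\le q\le K\lambda$ and $0\le z\le K\lambda^{1/2}$,
$$
E\{|Z_j|^qI(\pm Z_j>z)\}=E\{|Z_0|^qI(Z_0>z)\}+o(b_q). \tag{A6}
$$
Integration by parts also gives
$$
E\{e^{Z_j^2/2}I(a\le|Z_j|\le b)\}\le C\{b-a+(1+a)^{-1}\}\qquad(0\le a\le b\le K\lambda^{1/2}). \tag{A7}
$$

Put $h_\gamma(z)=z^\gamma/b_{2\gamma}^{1/2}$. By (A4), $|h_\gamma(z)|\le C\exp\{(\gamma/2)^{1/2}|z|-\gamma/2\}$. Thus, for $s,t\le K\lambda$,
$$
E|h_s(Z_i)|\le Ce^{-s/4},\qquad E|h_s(Z_i)h_t(Z_j)|\le C\exp\{-(s+t)/4+|r_{ij}|(st)^{1/2}/2\}. \tag{A8}
$$

Strong mixing coefficients are subadditive over independent sequences (Bradley, 2005, §5). With $\ell=\lceil\lambda^{3/\nu}\rceil\ge\lambda^3$, the coefficients of $(Z_j)$ at lags of at least $\ell$ are therefore at most $n\alpha(\ell)\le\exp(-c\lambda^3)$. This is smaller than every power of $1/p$.

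We also use Davydov's inequality $|\operatorname{cov}(U,V)|\le8a^{1/2}\|U\|_4\|V\|_4$, where $a$ is the mixing coefficient between $U$ and $V$.

**Lemma A1.** *Let $\gamma\le K\lambda$ and $|g_j|\le a_j|h_\gamma|$, where $\sum_ja_j^2\le C$. Put $A=\sum_jE\{g_j(Z_j)^2\}$. Then*
$$\operatorname{var}\Big\{\sum_jg_j(Z_j)\Big\}\le\min\{(2\ell+1)A,\ A+C\ell e^{-c\gamma}\}+p^{-1}.$$

*Proof.* Since $E\{h_\gamma(Z_j)^4\}\le Ce^{2\gamma}$, Davydov's inequality shows that lags above $\ell$ contribute at most $p^{-1}$. For the other lags, the Cauchy–Schwarz inequality gives the first bound. For the second, (A8) bounds each covariance with $i\neq j$ by $Ca_ia_je^{-\eta\gamma/2}$. □

### A·2. Proof of Proposition 1

We first bound covariances without the factor $n$ in the mixing coefficient. Let $i\ne j$, and let $a,b$ be complex with modulus $O(\lambda^{1/2})$. Davydov's inequality, applied to real and imaginary parts, gives
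$$|\operatorname{cov}(e^{a\zeta_{ki}}-1,e^{b\zeta_{kj}}-1)|\le C\alpha(|i-j|)^{1/2}|ab|/n .$$
Both $Ee^{a\zeta_{ki}+b\zeta_{kj}}$ and $Ee^{a\zeta_{ki}}Ee^{b\zeta_{kj}}$ have modulus at most $\exp\{C(|a|^2+|b|^2)/n\}$. Telescoping the products over $k$ gives
$$
|Ee^{aZ_i+bZ_j}-Ee^{aZ_i}Ee^{bZ_j}|\le C\alpha(|i-j|)^{1/2}|ab|\exp\{C(|a|^2+|b|^2)\}.
$$
Cauchy's estimate on the circles $|a|=s^{1/2}$ and $|b|=t^{1/2}$ now yields
$$|\operatorname{cov}\{h_s(Z_i),h_t(Z_j)\}|\le e^{C(s+t)}\alpha(|i-j|)^{1/2}.$$
By (A8), this covariance is also at most $Ce^{-\eta(s+t)/4}$ in absolute value. Take a geometric mean of the two bounds, with a small weight on the first. We obtain
$$
\sum_{k\ge1}\max_{|i-j|=k}|\operatorname{cov}\{h_s(Z_i),h_t(Z_j)\}|\le Ce^{-c(s+t)}\qquad(s,t\le K\lambda). \tag{A9}
$$

Define
$$a_{j\gamma}=\Big(v_j^\gamma\Big/\sum_iv_i^\gamma\Big)^{1/2},\qquad U_\gamma=\sum_ja_{j\gamma}\{h_\gamma(Z_j)-Eh_\gamma(Z_j)\},\qquad \tilde\sigma_\gamma^2=\operatorname{var}(U_\gamma).$$
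Then $T(\gamma)=U_\gamma/\tilde\sigma_\gamma$ under $H_0$. By (A8) and (A9),
$$\operatorname{cov}(U_s,U_t)=\sum_ja_{js}a_{jt}E\{h_s(Z_j)h_t(Z_j)\}+O(e^{-c(s+t)}).$$
Together with (A6), this proves (i). With Condition 1, it also shows that $c\le\tilde\sigma_\gamma\le C$ for $\gamma\le K\lambda$.

For (ii), the bound on $|\rho_{st}|$ follows from (A8) with $i=j$. Put $Q(q)=p^{-1}\sum_jE|Z_j|^q$. Then
$$
\rho_{st}=\frac{p^{-1}\sum_jE(Z_j^{s+t})}{\{Q(2s)Q(2t)\}^{1/2}}+O\{\exp(-cm^{1/2})\}.
$$
If $s+t$ is odd, (A6) shows that the numerator is $o\{Q(s+t)\}$. Since $Q(s+t)^2\le Q(2s)Q(2t)$, we get $\rho_{st}=o(1)$.

For even $s+t$, consider any sequence $q\to\infty$ with $q\le2\lambda$. Tilt the average law of the $Z_j$ by $|z|^q$. Under the tilted law, the moment generating function of $q^{1/2}\log(|z|/q^{1/2})$ at $a\in\mathbb R$ is
$$q^{-aq^{1/2}/2}\,Q(q+aq^{1/2})/Q(q).$$
By (A6) and Stirling's formula, it tends to $e^{a^2/4}$. The variance therefore converges, that is, $q(\log Q)''(q)\to1/2$.

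For $s<t$ and some $q\in[2s,2t]$,
$$
\log\frac{Q(s+t)}{\{Q(2s)Q(2t)\}^{1/2}}=-\tfrac12(t-s)^2(\log Q)''(q)=-\{1+o(1)\}d^2/2,
$$
because $d\le\log m$ implies $t/s\to1$. The error $O\{\exp(-cm^{1/2})\}$ can be absorbed, since $m^{-1/2}\le d\le\log m$. □

### A·3. Proof of Proposition 2

The next lemma combines Bernstein's blocking with Lindeberg's replacement method. The norm $\|\cdot\|$ is Euclidean.

**Lemma A2.** *Assume $H_0$ and $m\le\lambda$. Let $\xi_j\in\mathbb R^m$ be a centred function of $Z_j$ with entries bounded by $C\ell^{-18}$, and suppose that $\sum_jE\|\xi_j\|^2\le Cm$. Let $S=\sum_j\xi_j$, and let $G^S$ be centred normal with the covariance of $S$. For fixed $x\in(-\infty,\infty]$, we have $\operatorname{pr}(M\le x)\to\Lambda(x)$ and*
$$\sup_{f\in\mathcal F}\big|E\{f(S)I(M\le x)\}-E\{f(G^S)\}\operatorname{pr}(M\le x)\big|\le C\ell^{-2}.$$

*Proof.* By mixing, every index set $J$ satisfies
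$$E\Big\|\sum_{j\in J}\xi_j\Big\|^2\le(2\ell+1)\sum_{j\in J}E\|\xi_j\|^2+p^{-2}.$$
Cut $\{1,\ldots,p\}$ into consecutive intervals of length $\ell$, and group the intervals by their rank modulo $\ell^6$. For some group, the union $J$ has $\sum_JE\|\xi_j\|^2\le Cm\ell^{-6}$. Hence $E\|\sum_J\xi_j\|^2\le C\ell^{-4}$.

Put $u=(2\lambda-\log\lambda+x)^{1/2}$. By (A2), $\operatorname{pr}(\max_J|Z_j|>u)\le C\ell^{-6}$. We may thus discard $J$ from both $S$ and $M$.

The remaining indices form blocks of length at most $\ell^7$, separated by gaps of length $\ell$. Let $S_k$ be the sum of the $\xi_j$ over block $k$, and let $I_k$ indicate that some $|Z_j|$ in that block exceeds $u$. Then
$$\|S_k\|\le C\ell^{-10},\qquad\sum_kE\|S_k\|^2\le C\ell^2 .$$

Round the entries of each $S_k$ to multiples of $p^{-2}$. The rounded pair $(S_k,I_k)$ takes at most $\exp(C\lambda^2)$ values. The total variation distance between its joint law with the earlier pairs and the product of the two marginal laws is at most $\exp(C\lambda^2-c\lambda^3)$. Summing over $k$ and undoing the rounding, we may treat the pairs as independent, at a cost of $O(p^{-1})$.

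Let $\pi_k=\operatorname{pr}(I_k=1)$. By (A2), (A3) and Bonferroni's inequalities, $\max_k\pi_k\to0$ and $\sum_k\pi_k\to\pi^{-1/2}e^{-x/2}$. This gives the limit $\Lambda(x)$.

Put $S_k'=S_k$ if $I_k=0$. Otherwise draw $S_k'$ independently from the law of $S_k$ given $I_k=0$. Then $(S_k')$ is independent of $(I_k)$, and $E\|\sum_k(S_k-S_k')\|\le C\ell^{-10}$. Hence
$$E\Big\{f\Big(\sum_kS_k\Big)\prod_k(1-I_k)\Big\}=Ef\Big(\sum_kS_k\Big)\prod_k(1-\pi_k)+O(\ell^{-10}).$$

Convolve $f$ with the $N(0,\ell^{-6}I_m)$ density. This changes $f$ by at most $m^{1/2}\ell^{-3}\le\ell^{-2}$, and it makes the third directional derivatives at most $C\ell^6$. Replacing the $S_k$ one at a time by independent normal vectors with the same covariances costs at most
$$C\ell^6\sum_kE\|S_k\|^3\le C\ell^{-2}.$$

By mixing, $\sum_k\operatorname{cov}(S_k)$ differs from the covariance of the original sum over the blocks by less than any power of $1/p$. The corresponding normal vectors can be coupled equally closely through matrix square roots. Finally, restoring the normal counterpart of $\sum_J\xi_j$ costs $C\ell^{-2}$. □

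We now prove sufficiency. The hypothesis and $p_m\ge pB^{-m}$ give $m\le\log p_m$ and $\log p_m\asymp\lambda$. Define
$$\tau=(2\log p_m-72\log\ell)^{1/2},\qquad\omega=\tau-(2m)^{1/2}\to\infty .$$
Put $Y_j=(v_j/\max_iv_i)^{1/2}Z_j$, so that $a_{j\gamma}h_\gamma(Z_j)=p_\gamma^{-1/2}h_\gamma(Y_j)$.

Write $U_\gamma=S_\gamma+R_\gamma$, where $S_\gamma$ and $R_\gamma$ are the centred sums of the terms with $|Y_j|\le\tau$ and $|Y_j|>\tau$. Since $p_\gamma\ge p_m$, (A4) bounds the terms of $S_\gamma$ by $Cp_m^{-1/2}e^{\tau^2/4}=C\ell^{-18}$. Thus Lemma A2 applies to $S=(S_\gamma)_{\gamma\le m}$.

Set $\tilde R_\gamma=(p_\gamma/p_m)^{1/2}R_\gamma$. Take $\tilde R_\gamma$ and $h_\gamma$ to be zero for $\gamma\le0$. Then
$$\max_{\gamma\le m}|R_\gamma|\le\sum_{\gamma\le m}|\tilde R_\gamma-\tilde R_{\gamma-2}| .$$
Recall that $b_{2\gamma+2}/b_{2\gamma}=2\gamma+1$. For $|y|>\tau$ and $\gamma\le m$, it follows that
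$$
|h_\gamma(y)|\le|h_m(y)|e^{-(m-\gamma)^2/(4m)},\qquad
|h_\gamma(y)-h_{\gamma-2}(y)|\le|h_\gamma(y)|\min\Big(1,\frac{y^2-2\gamma+4}{2m}\Big).
$$
Let $t_j=|Z_j|-(2m)^{1/2}$. When $|Y_j|>\tau$, we have $t_j>\omega$ and $Y_j^2-2m\le Cm^{1/2}t_j^2$. On that event,
$$
p_m^{-1/2}|h_\gamma(Y_j)-h_{\gamma-2}(Y_j)|\le Ca_{jm}|h_m(Z_j)|\,t_j^2\,m^{-1/2}e^{-(m-\gamma)^2/(8m)}.
$$
For $t>\omega\ge2$ we have $t^4\le\omega^4e^{\omega(t-\omega)}$. By (A5), the second moments of the summands of $\tilde R_\gamma-\tilde R_{\gamma-2}$ therefore add up to at most
$$A_\gamma=Cm^{-1}e^{-(m-\gamma)^2/(4m)}\omega^4e^{-\omega^2/2}.$$

Before centring, these summands are also bounded by $a_{jm}|h_m(Z_j)|$. Lemma A1 then gives $\operatorname{var}(\tilde R_\gamma-\tilde R_{\gamma-2})\le A_\gamma+p^{-c}$. Here we use its second bound if $m\ge(\log p_m)/4$. Otherwise $\omega^2\ge c\lambda$, and we use its first bound. Summing the standard deviations gives
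$$\sum_{\gamma\le m}\|\tilde R_\gamma-\tilde R_{\gamma-2}\|_2\le C\Delta,\qquad\Delta=\omega^2e^{-\omega^2/4}+\ell^{-2}.$$
Thus $E\max_\gamma|R_\gamma|\le C\Delta$ and $\max_\gamma\|R_\gamma\|_2\le C\Delta$.

These bounds use only second moments. They therefore hold also for $G^R$, where $(G^S,G^R)$ is centred normal with the covariance of $(S,R)$. We may take $G_\gamma=(G^S_\gamma+G^R_\gamma)/\tilde\sigma_\gamma$. Lemma A2 now yields
$$
\sup_{f\in\mathcal F}\big|E\{f(T)I(M\le x)\}-E\{f(G)\}\operatorname{pr}(M\le x)\big|\le C\Delta, \tag{A10}
$$
which proves (1).

Under Condition 4, $p_m=p$, and the hypothesis is equivalent to $(\lambda-m)/\lambda^{1/2}\to+\infty$. Suppose that it fails. Then $\lambda^{1/2}-m^{1/2}\le a$ along a subsequence, for some fixed $a\ge0$. Take $\gamma=\lfloor(\lambda^{1/2}-a)^2\rfloor\le m$, and truncate the terms of $U_\gamma$ at $|Z_j|\le z_0$.

By (A2), $\operatorname{pr}(\max_j|Z_j|>z_0)=O(\lambda^{-1/2})$. By the Cauchy–Schwarz inequality, the removed terms have total mean $O(\lambda^{-1/4})$. By Lemma A1 and (A6), the truncated sum has variance at most
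$$\operatorname{pr}\{\operatorname{Gamma}(\gamma+1/2,1)\le\lambda\}+o(1)\to\Phi(2a)<1 .$$
Since $\tilde\sigma_\gamma\to1$, Fatou's lemma shows that $T(\gamma)$ cannot converge to $N(0,1)$. Thus (1) fails for $x=\infty$. □

### A·4. Proof of Theorem 1

Assume $H_0$ and Conditions 1–4, and rescale so that $v_j=1$. Put $m_0=\lfloor\lambda-\lambda^{1/2}(\log\lambda)^{1/4}\rfloor$. When the largest power in §A·3 is at most $m_0$, we have $\omega\ge c(\log\lambda)^{1/4}$. Then $\Delta$ is smaller than every power of $1/\log\lambda$.

The first lemma controls the marginal tails.

**Lemma A3.** *Uniformly in $\gamma\le m_0$ and $0\le u\le K(\log\lambda)^{1/2}$,*
$$\operatorname{pr}\{\pm T(\gamma)\ge u\}=\{1+o(1)\}\bar\Phi(u)+o\{(\lambda\log\lambda)^{-1/2}\}.$$

*Proof.* Use the decomposition of §A·3 with $m_0$ in place of $m$. Put $\epsilon=1/\log\lambda$ and $z_1=(2\lambda+2\log\lambda)^{1/2}$.

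With probability $1-O(\lambda^{-3/2})$, no $|Z_j|$ exceeds $z_1$. By the Cauchy–Schwarz inequality, the terms with $|Z_j|>z_1$ have total mean $O(\lambda^{-3/4})$.

On $\tau<|z|\le z_1$, (A4) gives $h_\gamma(z)^2\le Ce^{z^2/2}e^{-\omega^2/2}$, and also $|h_\gamma(z)|\le|h_{m_0}(z)|$. This interval has length $O(\lambda^{-1/2}\log\lambda)$. By (A7) and Lemma A1, the corresponding part of $R_\gamma$ has variance at most $Ce^{-\omega^2/2}\lambda^{-1/2}\log\lambda+p^{-c}$. Chebyshev's inequality gives
$$
\operatorname{pr}(|R_\gamma|>\epsilon)\le Ce^{-\omega^2/2}\lambda^{-1/2}(\log\lambda)^3+C\lambda^{-3/2}=o\{(\lambda\log\lambda)^{-1/2}\}.
$$

Apply Lemma A2 with $x=\infty$ to piecewise linear approximations of indicators. For any $t$, $\operatorname{pr}(\pm S_\gamma\ge t)$ lies between $\operatorname{pr}(G^S_\gamma\ge t+\epsilon)$ and $\operatorname{pr}(G^S_\gamma\ge t-\epsilon)$, up to an error $O(\ell^{-2}/\epsilon)$. The standard deviation of $G_\gamma^S$ is $\tilde\sigma_\gamma+O(\Delta)$. Finally, $\bar\Phi\{u+O(\epsilon)\}\sim\bar\Phi(u)$, since $u\epsilon\to0$. □

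The second lemma treats the extremes of the normal sequence.

**Lemma A4.** *Let $m\to\infty$ with $m\le\lambda$. Suppose that $N\bar\Phi(u_1)\to y_1>0$ and $2N\bar\Phi(u_2)\to y_2>0$. Then*
$$
\operatorname{pr}\big(G_\gamma\le u_1\text{ for even }\gamma,\ |G_\gamma|\le u_2\text{ for odd }\gamma,\ m^{1/2}\le\gamma\le m\big)\to e^{-y_1-y_2}.
$$

*Proof.* We have $u_i^2\sim\log m$. The hypotheses are unchanged if $u_i$ is perturbed by $o(1/u_i)$.

We use the following result (Leadbetter et al., 1983, Theorem 8.2.5). Let $\Xi$ be a stationary standard normal process with covariance $r(t)=1-\kappa t^2/2+o(t^2)$ near zero and $r(t)\log t\to0$ at infinity. If $t\to\infty$ and $t\kappa^{1/2}e^{-u^2/2}/(2\pi)\to y$, then $\operatorname{pr}(\sup_{[0,t]}\Xi\le u)\to e^{-y}$.

Let $\Xi_1,\Xi_2,\Xi_3$ be independent processes of this kind with covariance $e^{-t^2/2}$. Fix $\vartheta\in(0,2)$ with $\vartheta\neq1$. On $[\vartheta m^{1/4},\vartheta m^{1/2}]$, the probability that $\Xi_1\le u_1$ and $\Xi_2,\Xi_3\le u_2$ throughout tends to $e^{-\vartheta(y_1+y_2)}$, by the definition of $N$.

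Put $\delta=(\log m)^{-2}$. Within each parity, choose a maximal set of indices in $[m^{1/2},m]$ whose square roots are $\delta$-separated. By Proposition 1, each $G_\gamma$ differs from a chosen variable of the same parity by a normal variable with variance at most $2\delta^2$. The largest such difference is $O_{\rm p}\{\delta(\log m)^{1/2}\}=o_{\rm p}(1/u_i)$.

The same bound holds for the discretization error of the $\Xi_i$. Indeed, the quoted result applied to $\pm\Xi_i'$ gives $\sup|\Xi_i'|=O_{\rm p}\{(\log m)^{1/2}\}$ on the interval considered. It therefore suffices to work with the chosen indices.

We compare the three families $(G_\gamma)_{\rm even}$, $(G_\gamma)_{\rm odd}$ and $(-G_\gamma)_{\rm odd}$ with the corresponding families $\Xi_i(\vartheta\gamma^{1/2})$, $i=1,2,3$. For standardized normal vectors $V^0$ and $V^1$ with correlations $r_{ij}^0$ and $r_{ij}^1$,
$$
\operatorname{pr}(V^1\le w)-\operatorname{pr}(V^0\le w)\le\sum_{i<j}\Big\{\int_{r^0_{ij}}^{r^1_{ij}}\phi(w_i,w_j;r)\,dr\Big\}_+,
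$$
where $\phi$ is the bivariate normal density. This follows by linear interpolation of the covariance matrices, since the derivative of the probability in $r_{ij}$ lies between zero and $\phi$ (Leadbetter et al., 1983, §4.2). Singular cases follow by continuity. For positive $w_i,w_j$,
$$\phi(w_i,w_j;r)\le(1-r^2)^{-1/2}\exp\{-\min(w_i,w_j)^2/(1+r)\}.$$

Take $V^1$ to be the $\Xi$-vector if $\vartheta>1$, and the $G$-vector if $\vartheta<1$. By Proposition 1, the pairs of indices, at distance $d$ on the square root scale, contribute as follows.

(a) Pairs in the same family with $d\le\log m$ have $r^1_{ij}\le r_{ij}^0$ and contribute nothing.

(b) Pairs in different families with $d\le\log m$ have both correlations in $[-1,1/2]$. Each contributes at most $m^{-2/3+o(1)}$, and there are $O\{m^{1/2}(\log m)^5\}$ of them.

(c) Pairs with $d>\log m$ have both correlations $O[\exp\{-c(\log m)^2\}]$, and there are $O(m^2)$ of them.

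The sum thus tends to zero. The lower limit of the required probability is at least $e^{-\vartheta(y_1+y_2)}$ for $\vartheta>1$, and its upper limit is at most this quantity for $\vartheta<1$. Let $\vartheta\to1$. □

The third lemma handles all powers beyond $\log p$ at once. We show that their fluctuations are uniformly bounded on a suitable scale, while one large coordinate can exceed any such bound with probability of order $\lambda^{-1/2}$.

**Lemma A5.** *For every $\epsilon>0$ there is $c_\epsilon>0$ such that, for large $n$,*
$$\operatorname{pr}\Big(\inf_{\gamma\ge\lambda}P_\gamma\ge c_\epsilon\lambda^{-1/2}\Big)\ge1-\epsilon .$$

*Proof.* Put $g_\gamma(z)=(z/z_0)^\gamma I(|z|\le z_0)$ and $V_\gamma=\sum_jg_\gamma(Z_j)$. For $\gamma\ge\lambda$, Stirling's formula gives $|g_\gamma|\le Cp^{-1/2}|h_{\lceil\lambda\rceil}|$. By Lemma A1, the sum of the $g_\gamma(Z_j)$ over any index set has variance at most $C$, uniformly in $\gamma\ge\lambda$.

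We first show that
$$
E\sup_{\gamma\ge\lambda}|V_\gamma-EV_\gamma|\le C. \tag{A11}
$$
For $|z|\le z_0$, write $t=z_0-|z|$. Since $\log(1-x)\le-x-x^2/2$,
$$(|z|/z_0)^{2\lambda}\le p^{-1}\exp(z^2/2-t^2),\qquad|z|/z_0\le e^{-t/z_0}.$$
By (A7), $E\{e^{Z_j^2/2}I(0\le z_0-|Z_j|\le s)\}\le C(s+\lambda^{-1/2})$ for all $s\ge0$. Integrating against $ae^{-as}\,ds$ gives
$$
E\big[\exp\{Z_j^2/2-a(z_0-|Z_j|)\}I(|Z_j|\le z_0)\big]\le C/a\qquad(1\le a\le K\lambda^{1/2}). \tag{A12}
$$

For $\lambda\le\gamma\le3\lambda$, take $a=1+(\gamma-\lambda)/z_0$. Using $1-z^2/z_0^2\le2t/z_0$ and $-t^2\le1-2t$, we get
$$
p\{g_{\gamma+2}(z)-g_\gamma(z)\}^2\le C\lambda^{-1}t^2e^{z^2/2-2at}\le C\lambda^{-1}a^{-2}e^{z^2/2-at}.
$$
By (A12) and Lemma A1, the standard deviation of $V_{\gamma+2}-V_\gamma$ is at most
$$C\lambda^{-1/2}\{1+(\gamma-\lambda)/z_0\}^{-3/2}+p^{-c}.$$
These bounds have a bounded sum over $\lambda\le\gamma\le3\lambda$.

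For $\gamma\ge3\lambda$, we have $|g_\gamma(z)|\le p^{-1}\exp(z^2/2-\lambda t/z_0)$. Hence (A12) gives $E\sup_{\gamma\ge3\lambda}|V_\gamma|\le C\lambda^{-1/2}$. This proves (A11).

Since $\operatorname{pr}(\max_j|Z_j|>z_0)\to0$, there is a constant $K_1=K_1(\epsilon)$ such that, with probability at least $1-\epsilon$,
$$|L(\gamma)/z_0^\gamma-EV_\gamma|\le K_1\quad\text{for all }\gamma\ge\lambda .$$
It remains to prove that, uniformly in $\gamma\ge\lambda$,
$$
\operatorname{pr}\big[\varsigma\{L(\gamma)/z_0^\gamma-EV_\gamma\}\ge K_1\big]\ge c_\epsilon\lambda^{-1/2}, \tag{A13}
$$
where $\varsigma=1$ for even $\gamma$ and $\varsigma=\pm1$ for odd $\gamma$.

Let $\mathcal C_j^-$ be the event that
$$\max_{i<j-\ell}|Z_i|\le z_0,\qquad\Big|\sum_{i<j-\ell}\{g_\gamma(Z_i)-Eg_\gamma(Z_i)\}\Big|\le K_2 .$$
Define $\mathcal C_j^+$ in the same way with $i>j+\ell$. By Chebyshev's inequality, a constant $K_2$ can be chosen so that each event has probability at least $1/2$.

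Put $a=2K_1+4K_2$. Define
$$\mathcal A_j=\{\varsigma Z_j>(2\lambda+2a)^{1/2}\},\qquad
\mathcal B_j=\{|Z_i|\le(1-\epsilon_0)z_0\text{ for }0<|i-j|\le\ell\},$$
and let $\mathcal E_j=\mathcal C_j^-\cap\mathcal A_j\cap\mathcal B_j\cap\mathcal C_j^+$. Two applications of mixing, followed by (A3) and (A2), give
$$
\operatorname{pr}(\mathcal E_j)\ge\tfrac14\operatorname{pr}(\mathcal A_j)-2e^{-c\lambda^3}-2\ell p^{-1-c}\ge ce^{-a}\lambda^{-1/2}p^{-1}.
$$
The $\mathcal E_j$ are disjoint, because on $\mathcal E_j$ only $|Z_j|$ exceeds $z_0$.

On $\mathcal E_j$, we have $\varsigma(Z_j/z_0)^\gamma\ge(1+a/\lambda)^{\lambda/2}\ge1+a/2$. Also $|Eg_\gamma(Z_i)|\le Cp^{-1/2}$. Therefore
$$
\varsigma\{L(\gamma)/z_0^\gamma-EV_\gamma\}\ge1+a/2-2K_2-2\ell(1-\epsilon_0)^\lambda-C\ell p^{-1/2}\ge K_1 .
$$
Summing over $j$ proves (A13). □

We can now prove the theorem. Put $m_1=\min(m,m_0)$, so that $m_1\sim m_*$. Exact $p$-values satisfy $\operatorname{pr}(P_\gamma\le y)\le y$. Any $o(N)$ powers can therefore be discarded by the union bound.

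We discard the powers $\gamma<m_1^{1/2}$. If $m>m_0$, then $N\asymp(\lambda\log\lambda)^{1/2}$, and we also discard the $O\{\lambda^{1/2}(\log\lambda)^{1/4}\}$ powers with $m_0<\gamma<\lambda$. In that case $N\lambda^{-1/2}\to\infty$, so Lemma A5 allows us to discard all $\gamma\ge\lambda$. Only $m_1^{1/2}\le\gamma\le m_1$ remains.

Fix $\epsilon\in(0,1)$, and define $u_1^\pm$ and $u_2^\pm$ by
$$N\bar\Phi(u_1^\pm)=(1\mp\epsilon)y_1,\qquad2N\bar\Phi(u_2^\pm)=(1\mp\epsilon)y_2 .$$
By Lemma A3, for large $n$ and every even $\gamma\le m_1$,
$$
T(\gamma)\ge u_1^+\ \Longrightarrow\ NP_\gamma\le y_1\ \Longrightarrow\ T(\gamma)>u_1^-. \tag{A14}
$$
The same holds for odd $\gamma$, with $|T(\gamma)|$, $u_2^\pm$ and $y_2$.

The event that no remaining statistic exceeds its threshold has the form $F(T)\le0$, where $F$ has Lipschitz constant one in the supremum norm. Bound its indicator above and below by piecewise linear functions of $F$ with transition width $1/\log\lambda$.

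Applying (A10), with $m_1$ in place of $m$, costs $O(\Delta\log\lambda)=o(1)$. The transition width is $o(1/u_i^\pm)$, so Lemma A4 applies to both bounds. The probability of this event together with $\{M\le x\}$ thus tends to
$$\exp\{-(1\mp\epsilon)(y_1+y_2)\}\Lambda(x).$$
Letting $\epsilon\to0$ proves (2).

For the normal $p$-values with $m\le m_0$, (A14) is immediate. By Lemma A3, each power below $m_1^{1/2}$ crosses its threshold with probability $O(1/N)$, so these powers can again be discarded. □

### A·5. Proof of Theorem 2

Take $v_j=1$, so that $L(\gamma)=\sum_j(Z_j+\theta_j)^\gamma$. Let $T_0(\gamma)$ be the standardized statistic computed from the $Z_j$. Recall that $\sigma(\gamma)\asymp(pb_{2\gamma})^{1/2}$ for $\gamma\le\lambda$.

(i) We may assume that $r<1$. Put $q=\min(4r,1)$, and let $\gamma$ be the largest even integer not exceeding $q\lambda$. Let $J$ count the $j\in\mathcal S$ with
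$$\operatorname{sign}(\theta_j)Z_j>(q^{1/2}-r^{1/2})z_0 .$$
By (A2), $EJ=p^{\chi+o(1)}$, where $\chi=1-\beta-(q^{1/2}-r^{1/2})^2$.

Put $\psi=\chi+(q-1)/2\le\chi$. If $r\le1/4$, then $\psi=r-\beta+1/2$. If $r>1/4$, then $\psi=1-\beta-(1-r^{1/2})^2$. In both cases $r>r_*(\beta)$ implies $\psi>0$.

Mixing gives $\operatorname{var}(J)\le(2\ell+1)EJ+o(1)$, so $J\ge EJ/2$ with probability tending to one. Each counted coordinate contributes at least $(2q\lambda)^{\gamma/2}$ to $L(\gamma)$, and $(2q\lambda)^{\gamma/2}/\sigma(\gamma)\asymp p^{(q-1)/2}$. Moreover, $E\sum_{\mathcal S}Z_j^\gamma/\sigma(\gamma)\le Cp^{1/2-\beta}$. Since $\gamma$ is even, with probability tending to one,
$$T(\gamma)\ge T_0(\gamma)-o_{\rm p}(1)+p^{\psi+o(1)} .$$
Chebyshev's inequality then gives $P_\gamma\le T(\gamma)^{-2}\le p^{-\psi}$ with probability tending to one. Hence $NT_{\rm E}\to0$ in probability.

(ii) By (A4) and (A1), for $\gamma\le m$ and $j\in\mathcal S$,
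$$E|h_\gamma(Z_j+\theta_j)|\le C\exp\{(\gamma/2)^{1/2}|\theta_j|\}=p^{o(1)}.$$
Thus $\max_{\gamma\le m}|T(\gamma)-T_0(\gamma)|=O_{\rm p}(p^{-c})$. This perturbation does not affect the threshold argument based on (A14). By Lemma A3, the powers below $m^{1/2}$ can still be discarded.

Choose $\epsilon\in(0,1-r^{1/2})$ with $1-\beta<(1-\epsilon-r^{1/2})^2$. By (A2), $\max_{\mathcal S}(|Z_j|+|\theta_j|)\le(1-\epsilon)z_0$ with probability tending to one. The null maximum exceeds this level with probability tending to one. So $M$ equals its null version with probability tending to one. Therefore (2) continues to hold, and the power tends to $\alpha_0$.

(iii) We have
$$T(2)=T_0(2)+\Big(\sum_j\theta_j^2+2\sum_j\theta_jZ_j\Big)\Big/\sigma(2).$$
By (A9) with $s=t=1$, $\operatorname{var}(\sum_j\theta_jZ_j)\le C\sum_j\theta_j^2$. Hence $T(2)/(\log m_*)^{1/2}\to\infty$ in probability. By (A14), $NP_2\to0$ in probability. □
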